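# Normal cones for Karush-Kuhn-Tucker conditions with convexificators: a characterization by the Moreau decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $C$ be a closed subset of a Banach space. We characterize the weak\* closed cones $N$, convex or not, that can serve as the normal cone to $C$ in the Fritz John rule for all Lipschitz multiobjective problems with inequality and equality constraints. The rule is written with bounded semi-regular convexificators, and the problems may contain finitely many additional free variables. The same cones are exactly those that give strong Karush-Kuhn-Tucker conditions under qualifications of Mangasarian-Fromovitz type. The criterion is a stable form of the Moreau decomposition. For closed cones $C,N\subseteq\mathbb R^n$ it says that the map $(x,\nu)\mapsto x+\nu$ on $\{(x,\nu)\in C\times N:\langle x,\nu\rangle\ge0\}$ is stably essential. For such cones we deduce that $N$ is a valid normal cone to $C$ if and only if $C$ is a valid normal cone to $N$, that a nonconvex Farkas lemma holds, and that a smallest valid normal cone exists only when $C$ is convex.

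## 1 Introduction

Convexificators, introduced by Demyanov and developed by Jeyakumar and Luc [13], bound the directional derivatives of a function at a single point. They can be much smaller than the Clarke subdifferential, and so they give sharper multiplier rules. It is less clear which cone should represent a set constraint $x\in C$ in such a rule when equality constraints are present.

Luu [14] uses the polar of an arbitrary closed convex subcone of the sequential radial cone to $C$. He obtains Karush-Kuhn-Tucker and strong Karush-Kuhn-Tucker conditions under a qualification of Abadie type and a closedness hypothesis. Without a qualification, the choice of the cone is delicate. Pointwise derivatives can be combined with the tents of Boltyanskii (see [1], [9]). Ioffe [12] proved the Fritz John rule with Michel-Penot subdifferentials for convex $C$, and Ye [19] admitted certain nonconvex sets. Dolgopolik [4] treated quasidifferentiable equalities under a pointwise qualification. In the other direction, Bressan [2] and Sussmann [18] showed that the Clarke and Mordukhovich cones cannot in general be combined with pointwise derivatives.

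These results are sufficient conditions or counterexamples. The characterizations of Gould and Tolle [7] and their multiobjective versions [8], [17] vary the objective while the feasible set stays fixed. To our knowledge, no necessary and sufficient condition has been published for a cone to remain valid when further constraints are added.

We give such a condition for arbitrary closed sets in Banach spaces. The rule in question is the one for Lipschitz data and bounded semi-regular convexificators, with additional free variables allowed. Section 3 shows that a cone is valid exactly when it meets every compact set carrying a continuous field of approximate normals. Section 4 turns this into a nonconvex form of Moreau's decomposition theorem [15]. For cones in $\mathbb R^n$, validity is then decided by one explicit map, which is symmetric in the constraint and its normal cone. Section 5 studies the strongest valid rules and lists all valid cones for the usual planar disjunctive constraints. Section 6 derives a nonconvex Farkas lemma from the symmetry and extends the Karush-Kuhn-Tucker theorem of [14], in $\mathbb R^n$, to nonconvex subcones.

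## 2 Notions and definitions

Let $X$ be a real Banach space with dual $X^*$. We write $B_\delta$ for the closed ball of radius $\delta$ about $0$, $B^*$ for the dual unit ball, $\sigma_A(x)=\sup_{a\in A}\langle a,x\rangle$ and $r_+=\max\{r,0\}$. The weak\* closed convex hull is denoted by $\overline{\rm co}$, and $T^0=\{\xi:\langle\xi,v\rangle\le0\ \forall v\in T\}$. Cones contain $0$ and need not be convex.

The reference point is always the origin. The contingent cone $K(C;0)$ consists of the vectors $v$ such that $t_nv_n\in C$ for some $t_n\downarrow0$ and $v_n\to v$. Requiring $v_n=v$ gives the sequential radial cone $Z(C;0)$.

Let $\varphi^-(0;v)$ and $\varphi^+(0;v)$ be the lower and upper limits of $(\varphi(tv)-\varphi(0))/t$ as $t\downarrow0$. A weak\* closed set $A\subseteq X^*$ is an *upper convexificator* of $\varphi$ at $0$ if $\varphi^-(0;\cdot)\le\sigma_A$. It is *upper semi-regular* if $\varphi^+(0;\cdot)\le\sigma_A$ (see [13], [5]).

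Let $C\subseteq X$ be closed, with $0\in C$. We consider the problem

$$\min\ (f_k(x))_{k\in J}\quad\text{s.t.}\quad g_i(x)\le0\ (i\in I),\quad h_j(x)=0\ (j\in L),\quad x\in C.\tag{MP}$$

The index sets are finite and $J\neq\emptyset$. We assume $g_i(0)=h_j(0)=0$, since inactive constraints that are continuous at $0$ can be discarded. The origin is a *local weak Pareto minimum* if no nearby feasible $x$ has $f_k(x)<f_k(0)$ for all $k$. It is a *local Pareto minimum* if no nearby feasible $x$ has $f_k(x)\le f_k(0)$ for all $k$ with at least one strict inequality.

**Assumption 2.1** The functions $f_k,g_i,h_j$ are Lipschitz near $0$. They are given with nonempty bounded upper semi-regular convexificators $\partial^*f_k,\partial^*g_i,\partial^*h_j$ at $0$. In addition, $-\partial^*h_j$ is an upper semi-regular convexificator of $-h_j$ at $0$.

For Lipschitz functions one may take the Clarke subdifferential, the Michel-Penot subdifferential, or the Gâteaux derivative when it exists.

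The Fritz John condition with a cone $N\subseteq X^*$ asks for $\lambda\ge0$, $\mu\ge0$ and $\gamma$, not all zero, such that

$$0\in\sum_{k\in J}\lambda_k\,\overline{\rm co}\,\partial^*f_k+\sum_{i\in I}\mu_i\,\overline{\rm co}\,\partial^*g_i+\sum_{j\in L}\gamma_j\,\overline{\rm co}\,\partial^*h_j+N.\tag{1}$$

For $s\in J$, the qualification of Mangasarian-Fromovitz type $(MF_s)$ requires that (1) have no such solution with $\lambda_s=0$.

For $q\ge0$ put $X_q=X\times\mathbb R^q$, $C_q=C\times\mathbb R^q$ and $N_q=N\times\{0\}$.

**Definition 2.1** A weak\* closed cone $N\subseteq X^*$ is *admissible for $C$* if, for every $q$, the Fritz John condition with $N_q$ holds for every problem (MP) over $C_q$ that satisfies Assumption 2.1 and has a local weak Pareto minimum at $0$.

The additional variables arise naturally. For example, a constraint $G(u)\in C\subseteq\mathbb R^n$ takes the form $G(u)-x=0$, $(x,u)\in C_q$.

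**Example 2.1** Let $C=\mathbb R^2\setminus\{x:x_1>0,\ x_1^2<x_2<3x_1^2\}$. Then $T=Z(C;0)=\mathbb R^2$. The origin minimizes $-x_1$ subject to $x_2=2x_1^2$ and $x\in C$, but (1) fails with $N=T^0=\{0\}$. Thus the cones used in [14] need not be admissible.

**Definition 2.2** A weak\* compact set $\Sigma\subseteq X^*$ *carries a normal field of $C$* if, for some $\delta>0$, there is a norm-to-weak\* continuous map $\xi:(C\cap B_\delta)\times(0,\infty)\to\Sigma$ with

$$\langle\xi(x,t),x\rangle\le t\quad\text{for all }(x,t).\tag{2}$$

By rescaling $t$, any constant multiple of $t$ may be used on the right of (2).

**Lemma 2.1** *Let $A\subseteq X^*$ be nonempty, convex and weak\* compact.*

(i) *There is a continuous map $a:X\times(0,\infty)\to A$ with $\langle a(x,t),x\rangle\ge\sigma_A(x)-t$.*

(ii) *Let $\varphi$ be Lipschitz near $0$, with $\varphi(0)=0$ and $\varphi^+(0;\cdot)\le\sigma_A$. For every weak\* neighbourhood $V$ of $0$ there is a convex weak\* compact set $A'\subseteq A+V$ with $\varphi\le\sigma_{A'}$ near $0$.*

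**Proof** (i) The open sets $\{(x,t):\langle a,x\rangle>\sigma_A(x)-t\}$, $a\in A$, cover $X\times(0,\infty)$. Average the points $a$ with a subordinate locally finite partition of unity.

(ii) Choose a finite-dimensional subspace $E$ and $\varepsilon>0$ such that $\|\xi|_E\|\le\varepsilon$ implies $\xi\in V$. Let $\Pi$ be a bounded projection onto $E$, and let $\ell$ be a Lipschitz constant of $\varphi$. The Lipschitz property and the compactness of the unit sphere of $E$ give $\varphi(e)\le\sigma_A(e)+\varepsilon\|e\|$ for small $e\in E$. Hence, for small $x$,

$$\varphi(x)\le p(x):=\sigma_A(\Pi x)+\varepsilon\|\Pi x\|+\ell\|x-\Pi x\|.$$

The continuous sublinear function $p$ is the support function of $A'=\{\xi:\xi\le p\}$. For $\xi\in A'$, the restriction $\xi|_E$ lies within $\varepsilon$ of $A|_E$. Therefore $A'\subseteq A+V$. $\square$

## 3 Fritz John and strong Karush-Kuhn-Tucker necessary conditions

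Our first criterion involves only $C$ and $N$. Its main content is that every compact set of covectors carrying a normal field can be imitated by the multipliers of one problem.

**Theorem 3.1** *Let $C\subseteq X$ be closed with $0\in C$, and let $N\subseteq X^*$ be a weak\* closed cone. The following are equivalent.*

(a) *$N$ is admissible for $C$.*

(b) *For every $q$ and every problem over $C_q$ satisfying Assumption 2.1, if $0$ is a local Pareto minimum and $(MF_s)$ holds with $N_q$ for all $s\in J$, then (1) holds with $N_q$ and with $\lambda_k>0$ for all $k\in J$.*

(c) *For every $q$, the cone $N_q$ meets every weak\* compact set that carries a normal field of $C_q$.*

**Proof** The implication (a)$\Rightarrow$(b) follows from the definition of $(MF_s)$. In the other two implications we fix $q$ and drop it from the notation.

(c)$\Rightarrow$(a). Suppose that $0$ is a local weak Pareto minimum at which the Fritz John condition fails. List the functions $f_k-f_k(0)$ and $g_i$ as $\varphi_1,\dots,\varphi_p$. Let $A_k$ and $D_j$ be the weak\* closed convex hulls of the convexificators of $\varphi_k$ and $h_j$. Put

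$$S=\Big\{(\alpha,\gamma):\alpha\ge0,\ \sum\alpha_k+\sum|\gamma_j|=1\Big\},\qquad \Sigma_0=-\bigcup_{(\alpha,\gamma)\in S}\Big(\sum\alpha_kA_k+\sum\gamma_jD_j\Big).$$

The set $\Sigma_0$ is weak\* compact and misses $N$. Hence $\Sigma_0+V$ misses $N$ for some absolutely convex weak\* neighbourhood $V$ of $0$.

Lemma 2.1(ii) gives sets $A_k'\subseteq A_k+V$ and $D_j^\pm\subseteq\pm D_j+V$ whose support functions majorize $\varphi_k$ and $\pm h_j$ on some ball $B_\delta$. Take $\delta$ so small that the data are Lipschitz and $0$ is weakly Pareto minimal on $B_\delta$. The weak\* compact set

$$\Sigma=-\bigcup_{(\alpha,\gamma)\in S}\Big(\sum\alpha_kA_k'+\sum(\gamma_j)_+D_j^++\sum(-\gamma_j)_+D_j^-\Big)$$

lies in $\Sigma_0+V$, so it misses $N$.

For $x\in C\cap B_\delta$ and $t>0$, minimality shows that the numbers $(\varphi_k(x)+t)_+$ and $h_j(x)$ are not all zero. Normalizing them gives a point $(\alpha,\gamma)\in S$ that depends continuously on $(x,t)$. Let $a_k$ and $d_j^\pm$ be the maps of Lemma 2.1(i) for $A_k'$ and $D_j^\pm$, and set

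$$\xi(x,t)=-\sum\alpha_ka_k-\sum(\gamma_j)_+d_j^+-\sum(-\gamma_j)_+d_j^-\in\Sigma.$$

If $\alpha_k>0$, then $\langle a_k,x\rangle\ge\varphi_k(x)-t>-2t$. If $\pm\gamma_j>0$, then $\langle d_j^\pm,x\rangle\ge\pm h_j(x)-t>-t$. Thus $\langle\xi(x,t),x\rangle\le2t$, and $\Sigma$ carries a normal field. This contradicts (c).

(b)$\Rightarrow$(c). Suppose that $\Sigma\subseteq RB^*$ misses $N$ and carries a normal field $\xi$ on $C\cap B_\delta$. We construct a problem with one objective and a local minimum at which the Fritz John condition fails. Such a problem satisfies $(MF_1)$ and so contradicts (b).

Choose a weak\* closed absolutely convex neighbourhood $V$ of $0$ in the weak\* topology such that $\Sigma+3V$ misses $N$. Choose $\xi_1,\dots,\xi_p\in\Sigma$ so that the convex weak\* compact sets $U_i=(\xi_i+V)\cap RB^*$ cover $\Sigma$. The sets $F_i=\xi^{-1}(U_i)$ are closed in $X\times(0,\infty)$. Put

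$$L=\{(i,j):i<j,\ U_i\cap U_j=\emptyset\}.$$

For $(i,j)\in L$, choose a continuous function $\theta_{ij}:X\times(0,\infty)\to[-1,1]$ equal to $-1$ on $F_i$ and to $1$ on $F_j$.

The variables of the problem are $(x,t,u,z)\in C\times\mathbb R\times\mathbb R^L\times\mathbb R^L$. The objective is $f=-t$, and the inequality constraints are given by

$$g_i=\sigma_{U_i}(-x)+2t+\sum_{j:(i,j)\in L}(u_{ij}+z_{ij})+\sum_{j:(j,i)\in L}(u_{ji}-z_{ji}),\qquad i=1,\dots,p.$$

These functions are sublinear, and we use their convex subdifferentials at $0$ as convexificators.

For $(i,j)\in L$, let $\rho_{ij}^\pm$ be the distance to the complement of the open set

$$G_{ij}^\pm=\{(x,t,u,z):t>0,\ \pm(z_{ij}-\theta_{ij}(x,t)u_{ij})>0\},$$

and define the equality constraint by

$$h_{ij}=\operatorname{median}\{z_{ij}-|u_{ij}|,\ \rho_{ij}^+-\rho_{ij}^-,\ z_{ij}+|u_{ij}|\}.$$

This function is Lipschitz and satisfies $|h_{ij}-z_{ij}|\le|u_{ij}|$. So the two linear forms $z_{ij}\pm u_{ij}$ form a convexificator as required by Assumption 2.1. Moreover $\pm h_{ij}>0$ on $G_{ij}^\pm$, because two of the three entries have that sign there.

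Suppose a feasible point has $\|x\|\le\delta$ and $t>0$. Then $z_{ij}=\theta_{ij}(x,t)u_{ij}$ for all $(i,j)\in L$. Choose $i$ with $(x,t)\in F_i$. Both sums in $g_i$ vanish, and (2) gives

$$g_i\ge-\langle\xi(x,t),x\rangle+2t\ge t>0,$$

which is impossible. Hence $0$ is a local minimum.

Now suppose that (1) holds with nonzero multipliers. Its components in $t$, $z_{ij}$ and $u_{ij}$ give

$$\lambda=2\sum\mu_i,\qquad\gamma_{ij}=\mu_j-\mu_i,\qquad\mu_i+\mu_j\le|\gamma_{ij}|.$$

Thus $\mu\ne0$, and $\mu_i\mu_j=0$ for $(i,j)\in L$. Normalize so that $\sum\mu_i=1$, and fix $i$ with $\mu_i>0$. Whenever $\mu_j>0$, the set $U_j$ meets $U_i$ and therefore lies in $\xi_i+3V$. Hence $\sum\mu_jU_j\subseteq\xi_i+3V$ misses $N$. But the $x$-component of (1) says that this sum meets $N$, a contradiction. $\square$

**Remark 3.1** For an admissible cone, the Fritz John condition also holds when $f_k$ and $g_i$ are discontinuous, provided they have majorants that agree with them at $0$ and satisfy Assumption 2.1 with the given convexificators. Indeed, passing to such majorants preserves weak Pareto minimality.

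**Remark 3.2** The proof of necessity uses the freedom in the choice of convexificators. We do not claim that (c) is necessary for a rule restricted to smooth data or to one fixed subdifferential.

## 4 Admissible cones and the Moreau decomposition

Moreau's theorem [15] states that, for a closed convex cone $T$ in a Euclidean space, every vector is uniquely a sum $v+\nu$ with $v\in T$, $\nu\in T^0$ and $v\perp\nu$. The two terms depend continuously on the vector. We now show that a stable version of this property characterizes admissibility.

Let $E\subseteq X$ be a finite-dimensional subspace with an inner product $(\cdot|\cdot)$ and norm $|\cdot|$. We identify the restriction of $\xi\in X^*$ to $E$ with a vector $\xi_E\in E$, and put $N_E=\{\xi_E:\xi\in N\}$.

**Definition 4.1** The pair $(C,N)$ has the *Moreau property* if the following holds for every such $E$, every bounded continuous map $\phi:X\times E\times(0,\infty)\to E$ and every $\varepsilon>0$. There exist $t\in(0,\varepsilon]$, $y\in t^{-1}C$ and $v,\nu\in E$ such that

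$$v+\nu=\phi(y,\nu,t),\qquad\|y-v\|\le\varepsilon,\qquad(v|\nu)\ge-\varepsilon,\qquad\operatorname{dist}(\nu,N_E)\le\varepsilon.\tag{3}$$

**Theorem 4.1** *Let $C\subseteq X$ be closed with $0\in C$. A weak\* closed cone $N$ is admissible for $C$ if and only if $(C_q,N_q)$ has the Moreau property for every $q$. If $X=\mathbb R^n$, it suffices to test $E=X_q$ with its standard inner product.*

**Proof** We use condition (c) of Theorem 3.1, and again drop $q$ once it is fixed.

*Sufficiency.* Suppose that $\Sigma\subseteq RB^*$ misses $N$ and carries a normal field $\xi$ on $C\cap B_\delta$. By weak\* compactness there are $E$ and $c>0$ such that $\operatorname{dist}(\eta_E,N_E)\ge c$ for all $\eta\in\Sigma$. In finite dimensions we may take $E=X$.

By Tietze's theorem there is a bounded continuous $\phi$ with $\phi(y,\nu,t)=\xi(ty,t^2)_E$ whenever $ty\in C\cap B_\delta$. A solution of (3) satisfies $|v|^2+|\nu|^2\le|\phi|^2+2\varepsilon$. So $y$ remains bounded as $\varepsilon\downarrow0$, and $ty\in B_\delta$ for small $\varepsilon$. With $\eta=\xi(ty,t^2)$, inequality (2) gives $\langle\eta,y\rangle\le t\le\varepsilon$. Therefore

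$$|v|^2=\langle\eta,v\rangle-(v|\nu)\le(R+2)\varepsilon,\qquad|v|=|\eta_E-\nu|\ge c-\varepsilon.$$

These estimates are incompatible for small $\varepsilon$.

*Necessity.* Suppose that (3) has no solution for some $E$, $\phi$ and $\varepsilon$. We construct a normal field of $C\times E$ carried by a set that misses $N\times\{0\}$.

Choose $R\ge1$ with $|\phi|\le R$, and a bounded projection $\Pi$ onto $E$. Put $\rho(x)=\varepsilon^{-1}R^2\|x-\Pi x\|$. Choose $\delta>0$ so small that

$$\|y\|\le\delta/\varepsilon\quad\Longrightarrow\quad\|y-\Pi y\|\le\varepsilon,\quad|\Pi y|\le\min\{1,\varepsilon/(R+1)\}.\tag{4}$$

For $(x,\nu,\tau)\in(C\cap B_\delta)\times E\times(0,\infty)$ define

$$\omega=(\Pi x|\nu)-\rho(x),\qquad r=\varepsilon^{-1}+\tau^{-2}\omega_+,\qquad y=rx,\qquad v=\Pi y,$$

$$\Psi(x,\nu,\tau)=v+\nu-\phi(y,\nu,1/r).$$

The number $t=1/r$ satisfies $t\le\varepsilon$ and $y\in t^{-1}C$.

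If $\omega\le0$, then $y=x/\varepsilon$ and (4) applies. If $\omega>0$, then

$$(v|\nu)=r\omega+\rho(y)>0.\tag{5}$$

In both cases $(v|\nu)\ge-|\nu|$, and hence

$$(\Psi|\nu)\ge0\quad\text{whenever }|\nu|\ge R+1.\tag{6}$$

We claim that

$$\Psi=0\quad\Longrightarrow\quad|\nu|\le R+1,\quad\omega\le R\tau,\quad\operatorname{dist}(\nu,N_E)>\varepsilon.\tag{7}$$

Let $\Psi=0$. If $\omega\le0$, then (4) gives $|\nu|\le R+1$, $\|y-v\|\le\varepsilon$ and $(v|\nu)\ge-\varepsilon$. If $\omega>0$, then $|v+\nu|\le R$ and (5) give $|\nu|\le R$ and $r\omega+\rho(y)\le R^2$. The last inequality implies $\omega\le R\tau$ and $\|y-v\|\le\varepsilon$. In both cases the first three conditions in (3) hold, so the fourth must fail. This proves (7).

By (7), the closed set $\{\Psi=0\}$ lies in the open set

$$O=\{(x,\nu,\tau):|\nu|<R+2,\ \omega<2R\tau,\ \operatorname{dist}(\nu,N_E)>\varepsilon\}.$$

Choose a continuous function $\chi$ with values in $[0,1]$ that equals $1$ on a neighbourhood of $\{\Psi=0\}$ and vanishes outside $O$.

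The function $\rho$ is the support function of a convex weak\* compact set $A$ whose elements vanish on $E$. Let $a$ be the map of Lemma 2.1(i) for $A$, and let $\Pi^*\nu$ denote the functional $x\mapsto(\Pi x|\nu)$. For $(x,u)\in(C\cap B_\delta)\times E$ and $\tau>0$, put $\nu=u/\tau$ and

$$\xi=\chi\cdot(\Pi^*\nu-a(x,\tau)),\qquad\zeta=-(1-\chi)\,\Psi/|\Psi|,$$

with $\zeta=0$ where $\Psi=0$. These maps are continuous, and $\|\xi\|\le R'$ for some constant $R'$. The definition of $O$ and (6) give

$$\langle\xi,x\rangle\le\chi\cdot(\omega+\tau)\le(2R+1)\tau,\qquad(\zeta|u)\le(R+1)\tau.$$

Finally, $\xi_E=\chi\nu$, $|\zeta|=1-\chi$, and $N_E$ is a cone. So $(\xi,\zeta)$ takes its values in

$$\Sigma=\{(\xi,\zeta):\|\xi\|\le R',\ |\zeta|\le1,\ \operatorname{dist}(\xi_E,N_E)\ge\varepsilon(1-|\zeta|)\}.$$

This set is weak\* compact, misses $N\times\{0\}$ and carries a normal field of $C\times E$. Hence $N$ is not admissible. $\square$

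**Remark 4.1** The classical sufficient conditions follow directly. Let $T$ be a closed convex cone. Suppose that for each compact $D\subseteq T$ and $\varepsilon>0$ there are $t\in(0,\varepsilon]$ and a continuous $y:D\to t^{-1}C$ with $\|y(v)-v\|\le\varepsilon$. This holds for tents, and for $T=K(C;0)$ when $C$ is convex. The property passes to $(C_q,T\times\mathbb R^q)$.

For $N=T^0$, the closure of $N_E$ is the polar of $T\cap E$ in $E$. Let $z=v(z)+\nu(z)$ be the corresponding Moreau decomposition. A Brouwer fixed point of $z\mapsto\phi(y(v(z)),\nu(z),t)$ solves (3), so $T^0$ is admissible. In particular this recovers the rule of Ioffe [12].

When the constraint is a cone, the criterion concerns a single map. For closed cones $P,Q\subseteq\mathbb R^n$, define the *Moreau map*

$$\mathfrak m:M(P,Q)=\{(x,\nu)\in P\times Q:\langle x,\nu\rangle\ge0\}\to\mathbb R^n,\qquad\mathfrak m(x,\nu)=x+\nu.$$

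It is proper, since $|x+\nu|^2\ge|x|^2+|\nu|^2$ on $M(P,Q)$. Hence $\mathfrak m_q=\mathfrak m\times\mathrm{id}_{\mathbb R^q}$ extends to a map from the one-point compactification of $M(P,Q)\times\mathbb R^q$ to the sphere $S^{n+q}$. We call $\mathfrak m$ *stably essential* if none of these extensions is null-homotopic, with $\infty$ as the base point.

**Theorem 4.2** *For closed cones $P,Q\subseteq\mathbb R^n$, the following are equivalent.*

(i) *$Q$ is admissible for $P$.*

(ii) *For every $q$, every continuous map $\Phi:M(P,Q)\times\mathbb R^q\to\mathbb R^{n+q}$ with $\Phi-\mathfrak m_q$ bounded has a zero.*

(iii) *The Moreau map is stably essential.*

(iv) *$P$ is admissible for $Q$.*

**Proof** Observe that $\mathfrak m_q$ is the Moreau map of $(P\times\mathbb R^q,Q\times\{0\})$.

(i)$\Rightarrow$(ii). Extend $\mathfrak m_q-\Phi$ to a bounded continuous map $\phi(y,\nu)$ on $\mathbb R^{n+q}\times\mathbb R^{n+q}$. Theorem 4.1 gives solutions of (3), and they remain bounded as $\varepsilon\downarrow0$. Any cluster point of $(y,\nu)$ is a zero of $\Phi$.

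(ii)$\Rightarrow$(i). A zero of $(y,\nu)\mapsto y+\nu-\phi(y,\nu,\varepsilon)$ solves (3) with $t=\varepsilon$ and $v=y$.

(iii)$\Rightarrow$(ii). The linear homotopy from $\mathfrak m_q$ to $\Phi$ is proper. If $\Phi$ had no zero, its extension would take values in $S^{n+q}\setminus\{0\}$, which contracts to $\infty$.

(ii)$\Rightarrow$(iii). Put $Y=M(P,Q)\times\mathbb R^q$. Suppose that $H(w,r)$, $0\le r\le1$, is a based homotopy from the extension of $\mathfrak m_q$ to the constant $\infty$. Identify $S^{n+q}$ with the unit sphere of $\mathbb R^{n+q}\times\mathbb R$ by

$$z\mapsto\frac{(2z,\ |z|^2-1)}{|z|^2+1},\qquad\infty\mapsto(0,1).$$

Extend $H$ to all real $r$, keeping it constant in $r$ on each side of $[0,1]$. There is a compact set $Y_0\subseteq Y$ such that the last coordinate of $H(w,r)$ is positive for all $w\notin Y_0$ and all $r$.

Outside $Y_0\times[0,1]$, the vector $(\mathfrak m_q(w),r)$ is not a negative multiple of $H(w,r)$. For $r\ge0$ this follows from the last coordinate. For $r<0$, the first coordinates would force $\mathfrak m_q(w)=0$ and $H(w,r)=(0,-1)$, and then the last coordinate again excludes it.

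Let $\chi:Y\times\mathbb R\to[0,1]$ be continuous, zero on $Y_0\times[0,1]$ and equal to $1$ outside a compact set. Then $\Phi=H+\chi\,\mathfrak m_{q+1}$ has no zero, and $\Phi-\mathfrak m_{q+1}$ is bounded. This contradicts (ii).

Finally, (iii) is symmetric in $P$ and $Q$, so it is also equivalent to (iv). $\square$

The relation between robust zeros and essential maps used in (ii)$\Leftrightarrow$(iii) is classical. Its algorithmic use below follows the idea of Franek and Krčál [6].

**Corollary 4.1** *There is an algorithm that decides whether $Q$ is admissible for $P$, given closed semialgebraic cones $P,Q\subseteq\mathbb R^n$ described with rational coefficients.*

**Proof** The extension of $\mathfrak m_2$ is a continuous semialgebraic map from a compact semialgebraic set of dimension at most $2n+2=2d-2$ to $S^d$, where $d=n+2$. By the Freudenthal suspension theorem, it is null-homotopic exactly when $\mathfrak m$ is not stably essential.

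Compute a triangulation, and subdivide it until the star condition for simplicial approximation holds. That condition can be tested by quantifier elimination. By [3], null-homotopy of a simplicial map from a finite complex of dimension at most $2d-2$ to $S^d$ is decidable. $\square$

The next example shows that the criterion cannot be replaced by a homological degree.

**Example 4.1** Extend a continuous map $\beta:S^{b-1}\to S^{a-1}$ to $\mathbb R^b$ by positive homogeneity. In $\mathbb R^a\times\mathbb R^b$ let

$$P=\{(\beta(y),y/2):y\in\mathbb R^b\},\qquad Q=\{(\nu',\nu''):|\nu'|\le|\nu''|/2\}.$$

Put $\pi(y,w)=(\beta(y),w)$. Define $F:M(P,Q)\to\mathbb R^{2b}$ by $F(x,\nu)=(y,\nu'')$, where $x=(\beta(y),y/2)$. Define $G:\mathbb R^{2b}\to M(P,Q)$ by

$$G(y,w)=\big((1-\kappa)(\beta(y),y/2),\ (\kappa\beta(y),w)\big),\qquad\kappa=\min\Big\{1,\frac{|w|}{2|y|}\Big\},$$

with $\kappa=1$ for $y=0$. The two components of $G$ have inner product $(1-\kappa)(\kappa|y|^2+\langle y,w\rangle/2)\ge0$. Both maps are continuous and proper, and

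$$|\mathfrak m-\pi F|\le\tfrac12|\pi F|,\qquad|\mathfrak mG-\pi|\le\tfrac12|\pi|.$$

So each of $\mathfrak m$ and $\pi$ factors through the other up to proper homotopy. Consequently, $Q$ is admissible for $P$ exactly when $\beta$ is stably nontrivial. For the Hopf map $S^3\to S^2$ the cone $Q$ is admissible. In that case the Moreau map factors through a map $S^8\to S^7$, and so it vanishes on reduced ordinary homology.

## 5 Strongest necessary conditions

A smaller admissible cone gives a stronger rule. We now determine when a strongest rule exists.

**Theorem 5.1** *Let $C\subseteq X$ be closed with $0\in C$.*

(i) *Every admissible cone contains a minimal admissible cone.*

(ii) *The intersection of all admissible cones is $K(C;0)^0$.*

(iii) *If $C$ is a closed cone in $\mathbb R^n$, a smallest admissible cone exists if and only if $C$ is convex.*

**Proof** (i) By compactness, condition (c) of Theorem 3.1 passes to the intersection of a chain of weak\* closed cones. Apply Zorn's lemma.

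(ii) Let $\xi_0\in K(C;0)^0$, let $E$ be a finite-dimensional subspace, and let $\varepsilon>0$. For some integer $k$, the function

$$f(x)=-\langle\xi_0,x\rangle+\varepsilon\|x\|+k\operatorname{dist}(x,E)$$

is nonnegative on $C\cap B_{1/k}$. Otherwise there would be nonzero $x_k\in C\cap B_{1/k}$ such that $v_k=x_k/\|x_k\|$ satisfies $\langle\xi_0,v_k\rangle>\varepsilon$ and $\operatorname{dist}(v_k,E)\to0$. A subsequence would converge to some $v\in K(C;0)$ with $\langle\xi_0,v\rangle\ge\varepsilon$, which is impossible.

The Fritz John condition for $f$ shows that each admissible cone $N$ contains a point $\xi$ with $\|(\xi-\xi_0)|_E\|\le\varepsilon$. Since $N$ is weak\* closed, $\xi_0\in N$.

For the reverse inclusion, we show that $\{v\}^0$ is admissible for each $v\in K(C;0)$. Take $x_n=t_nv_n\in C$ with $t_n\downarrow0$ and $v_n\to v$. Let $\Sigma$ carry a normal field $(\xi,\zeta)$ of $C_q$. For large $n$, Brouwer's theorem gives $u_n=\sqrt{t_n}\,\zeta(x_n,u_n,t_n^2)$. The value $(\xi_n,\zeta_n)$ of the field at $(x_n,u_n,t_n^2)$ satisfies

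$$\langle\xi_n,v_n\rangle+t_n^{-1/2}|\zeta_n|^2\le t_n.$$

Hence $\zeta_n\to0$, and every weak\* cluster point of $(\xi_n,\zeta_n)$ lies in $\Sigma\cap(\{v\}^0\times\{0\})$.

(iii) By (ii), a smallest admissible cone exists exactly when $C^0$ is admissible. For convex $C$ this holds by Remark 4.1. Conversely, if $C^0$ is admissible, the Moreau map of $(C,C^0)$ is onto by Theorem 4.2(ii). Write $z\in C^{00}$ as $x+\nu$ with $(x,\nu)\in M(C,C^0)$. Then $0\ge\langle z,\nu\rangle\ge|\nu|^2$, so $z=x\in C$. Thus $C=C^{00}$ is convex. $\square$

The last step is a converse to Moreau's theorem; see [16] for other such converses.

For the planar cones that model complementarity, switching, vanishing and either-or constraints, all admissible cones can be listed. Write $e(\theta)=(\cos\theta,\sin\theta)$.

**Theorem 5.2** *Let $P\ne\{0\}$ be a closed cone in $\mathbb R^2$ whose complement has finitely many components. A closed cone $Q$ is admissible for $P$ if and only if, for each component $\{re(\theta):r>0,\ \alpha<\theta<\beta\}$:*

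- *when $\beta-\alpha\le\pi$, the cone $Q$ contains $e(\theta)$ for some $\theta\in[\beta-\frac\pi2,\alpha+\frac\pi2]$;*
- *when $\beta-\alpha>\pi$, the cone $Q$ contains $e(\theta)$ for all $\theta\in[\alpha+\frac\pi2,\beta-\frac\pi2]$.*

*For finitely many such admissible pairs, $\prod Q_i$ is admissible for $\prod P_i$.*

**Proof** Let $Q$ be admissible. In the first case put $a=e(\alpha+\frac\pi2)$ and $b=e(\beta-\frac\pi2)$. The component is $\{x:\langle a,x\rangle>0,\ \langle b,x\rangle>0\}$. So $0$ is a weak Pareto minimum of $(-\langle a,x\rangle,-\langle b,x\rangle)$ on $P$, and $Q$ meets the segment $[a,b]$, which does not contain $0$. In the second case the listed vectors lie in $P^0$, which is contained in $Q$ by Theorem 5.1(ii).

Conversely, assume the conditions. Form a loop in $M(P,Q)\setminus\{0\}$ that follows $(e(\theta),0)$ while $e(\theta)\in P$ and crosses each component as follows. In the first case, join $(e(\alpha),0)$, $(0,e(\theta))$ and $(e(\beta),0)$ by segments, using the given $\theta$. In the second case, go by a segment from $(e(\alpha),0)$ to $(0,e(\alpha+\frac\pi2))$, follow the given arc in $\{0\}\times Q$, and go by a segment to $(e(\beta),0)$.

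In each crossing the argument of $\mathfrak m$ changes by $\beta-\alpha$. So the homogeneous extension $\kappa:\mathbb R^2\to M(P,Q)$ of the loop makes $\mathfrak m\kappa$ a proper map of degree one. Products of such maps with the identity of $\mathbb R^q$ also have degree one, and their bounded perturbations have zeros. Since $\prod M(P_i,Q_i)\subseteq M(\prod P_i,\prod Q_i)$, condition (ii) of Theorem 4.2 holds for each pair and for the product. $\square$

**Example 5.1** For the complementarity cone $P=\{x\in\mathbb R^2_+:x_1x_2=0\}$, the minimal admissible cones are exactly

$$\mathbb R^2_-\cup\mathbb R_+e(\theta),\qquad0\le\theta\le\pi/2.$$

The cone of M-stationarity is the union of those with $\theta=0$ and $\theta=\pi/2$. For smooth data, related refinements of M-stationarity were obtained by Harder [10] from the Poincaré-Miranda theorem.

**Example 5.2** Let $P$ be the cone of real $a\times b$ matrices of rank at most $r$, where $1\le r<\min\{a,b\}$. Let $Q$ consist of the matrices whose $r+1$ largest singular values coincide.

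Given a matrix $Z$, obtain $\nu(Z)$ by truncating its singular values at the level of the $(r+1)$-st one. This is the projection onto a spectral-norm ball whose radius depends continuously on $Z$. Then $Z\mapsto(Z-\nu(Z),\nu(Z))$ is a continuous right inverse of the Moreau map. By Brouwer's theorem and Theorem 4.2, $Q$ is admissible for $P$.

The Mordukhovich normal cone to $P$ at $0$ consists of the matrices of rank at most $\min\{a,b\}-r$ (see [11]). It neither contains $Q$ nor is contained in $Q$. Thus $Q$ gives a different necessary condition even for smooth problems.

## 6 Karush-Kuhn-Tucker necessary conditions over nonconvex subcones

The Farkas lemma computes the polar of a linear preimage of a convex cone. The symmetry in Theorem 4.2 extends it to every admissible pair of cones in $\mathbb R^n$, with no qualification condition.

**Theorem 6.1** *Let $P,Q\subseteq\mathbb R^n$ be closed cones, with $Q$ admissible for $P$.*

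(i) *For every linear map $A:\mathbb R^k\to\mathbb R^n$, the cone $\operatorname{cl}(A^\top Q)$ is admissible for $A^{-1}P$.*

(ii) *For every closed convex cone $W\subseteq\mathbb R^n$, the cone $\operatorname{cl}(Q+W^0)$ is admissible for $P\cap W$.*

**Proof** (i) By Theorem 4.2, $P$ is admissible for $Q$, and it suffices to show that $A^{-1}P$ is admissible for $\operatorname{cl}(A^\top Q)$. Let $\Sigma$ carry a normal field $(\xi,\zeta)$ of $\operatorname{cl}(A^\top Q)\times\mathbb R^q$. Then

$$(\nu,u,t)\mapsto\big(A\xi(A^\top\nu,u,t),\ \zeta(A^\top\nu,u,t)\big)$$

is a normal field of $Q\times\mathbb R^q$, carried by $(A\times\mathrm{id})\Sigma$. By Theorem 3.1 this set meets $P\times\{0\}$. Hence $\Sigma$ meets $A^{-1}P\times\{0\}$, as required.

(ii) By Moreau's theorem, the Moreau map of $(W,W^0)$ is a homeomorphism onto $\mathbb R^n$. Moreover,

$$M(P,Q)\times M(W,W^0)\subseteq M(P\times W,Q\times W^0).$$

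So condition (ii) of Theorem 4.2 passes from $(P,Q)$ to $(P\times W,Q\times W^0)$. Now apply part (i) with $Ax=(x,x)$. $\square$

We finally return to the setting of [14], with $X=\mathbb R^n$. Assumption 2.1 is no longer imposed, and the functions may be discontinuous.

**Assumption 6.1** For a fixed $s\in J$, the function $f_s$ has a nonempty bounded upper semi-regular convexificator $\partial^*f_s$ at $0$. The functions $f_k$ $(k\ne s)$ and $g_i$ have upper convexificators at $0$, possibly unbounded. The functions $h_j$ have Gâteaux derivatives $\nabla h_j$ at $0$.

Let $D$ be the convex cone generated by the sets $\partial^*f_k$ $(k\ne s)$, $\partial^*g_i$ and $\{\pm\nabla h_j\}$. Let $S_s$ be the set of feasible points $x$ with $f_k(x)\le f_k(0)$ for $k\ne s$. The Abadie qualification $(CQ_s)$ of [14] requires that $Z(S_s;0)$ contain every $v\in Z(C;0)$ satisfying

$$f_k^-(0;v)\le0\ \ (k\ne s),\qquad g_i^-(0;v)\le0\ \ (i\in I),\qquad\langle\nabla h_j,v\rangle=0\ \ (j\in L).\tag{8}$$

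**Theorem 6.2** *Let $X=\mathbb R^n$, and let $0$ be a local Pareto minimum of (MP) at which Assumption 6.1 and $(CQ_s)$ hold. Let $P\subseteq Z(C;0)$ be any closed cone, and let $Q$ be any cone admissible for $P$. Then*

$$0\in\operatorname{co}\partial^*f_s+\operatorname{cl}(D+Q).$$

**Proof** Every $v\in P\cap D^0$ satisfies (8). By $(CQ_s)$, there are $t_n\downarrow0$ with $t_nv\in S_s$. Pareto minimality gives $f_s(t_nv)\ge f_s(0)$ for large $n$, and so $\sigma_{\partial^*f_s}(v)\ge f_s^+(0;v)\ge0$.

Thus the origin minimizes the Lipschitz function $\sigma_{\partial^*f_s}$ on $P\cap D^0$. By Theorem 6.1(ii), the cone $\operatorname{cl}(Q+D^{00})=\operatorname{cl}(D+Q)$ is admissible for this set. The Fritz John condition for this problem, which has one objective and no functional constraints, is the asserted inclusion. $\square$

**Remark 6.1** For convex $P$ and $Q=P^0$, under the closedness hypothesis of [14], Theorem 6.2 reduces to [14, Theorem 3.3] in $\mathbb R^n$. For nonconvex $P$, it gives one inclusion for the whole cone in place of separate inclusions for its convex subcones. Theorem 4.2 identifies the admissible cones $Q$ to which it applies.
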